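\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ngl}{\mathrm{neg}}

\begin{document}

\title{The heavy traffic exponent of max-min fairness in a large
symmetrical network with routes of length at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $N$ identical links with load $\rho$, in which
Poisson connections with exponential volumes follow uniformly random
routes and share the bandwidth according to max-min fairness. The route
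lengths have a fixed law with finite support, the shortest being
$L\geq3$. We prove that, when $N\to\infty$ and then $\rho\to1$, the
stationary mean transfer time is $(1-\rho)^{-(2-2/L)+o(1)}$. The
exponent lies strictly between the value $1$ of an isolated link and the
value $2$ predicted for the ``min'' policy. No chaos propagation
hypothesis is used.
\end{abstract}

\section{Model description}

A network is made of $N$ links of bandwidth $1$. Connections arrive
according to a Poisson process. Each one draws a length from a fixed
distribution $p$ with finite support, and then a route, uniformly among
the sets of links of that size. It leaves when it has transmitted an
exponential volume of mean $1$. The arrival intensity on each link is
$\rho<1$. The smallest and largest lengths in the support of $p$ are
denoted by $L$ and $L^+$, and it is assumed throughout that $L\geq3$.

Let $X_i$ be the number of connections on link $i$, let $x_e$ be the rate
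of connection $e$, and let
\[
 U_i\egaldef1-\sum_{e\ni i}x_e\geq0
\]
be the unused bandwidth. The link is \emph{saturated} if $U_i=0$. Max-min
fairness~\cite{BG} is the unique allocation in which every connection
crosses a saturated link where no other connection is faster. Define the
\emph{fair share} $x_i$ as the largest rate on link $i$ if this link is
saturated, and as $+\infty$ otherwise. Then
\begin{equation}\label{eq.mm}
 x_e=\min_{i\in e}x_i,\qquad x_i\geq1/X_i.
\end{equation}

Models of this kind go back to Massouli\'e and Roberts~\cite{MR}. The
network is ergodic for $\rho<1$ (see \cite{VLK,FFLMR}, and \cite{Bra} for
more general volumes), and it is always taken in its stationary state.
By Little's law, the connections using a given link have mean transfer
time $\EE X_1/\rho$. The mean over all connections is of the same order.

Large symmetrical networks were investigated by Fayolle, de La Fortelle,
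Lasgouttes, Massouli\'e and Roberts~\cite{FFLMR}, in order to understand
how transfer times depend on the load and on the route length. They
replaced max-min fairness by the more conservative ``min'' policy,
$x_e=\min_{i\in e}1/X_i$, and derived mean field equations from
independence hypotheses. For the star-shaped network, whose routes have
length $2$, the analysis of these equations by Fayolle and
Lasgouttes~\cite{FL} gives a mean of order $(1-\rho)^{-2}$. The numerical
results of~\cite{FFLMR} suggest the same power for longer routes.

For other fair allocations, the known order is $(1-\rho)^{-1}$. This holds
in a fixed network under $\alpha$-fair sharing with
$1\leq\alpha<\infty$~\cite{STZ}, with sharper results for proportional
fairness~\cite{KKLW,WMSY}. Under balanced fairness, the
store-and-forward bound of Bonald and Prouti\`ere~\cite{BP} gives a mean
transfer time at most $L^+/(1-\rho)$ in the present model, for every $N$.
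To our knowledge, the literature leaves max-min fairness anywhere between
these two powers.

We show that neither of them is correct. According to
Theorem~\ref{theo.main}, when $\rho\to1$ and $N$ grows faster than any
power of $1/(1-\rho)$, and in particular when $N\to\infty$ first,
\[
 \EE X_1=\Bigl(\frac1{1-\rho}\Bigr)^{2-\frac2L+o(1)}.
\]
Only the shortest route length enters the exponent. In the same regime,
two given links differ by at most $(1-\rho)^{-1-o(1)}$ with high
probability, so that the distribution is sharply peaked.

Here is a heuristic explanation, which the proof does not rely on. Put
$\eps\egaldef1-\rho$. A saturated link performs a random walk with drift
$-\eps$. One thus expects the $X_i$'s to be spread with density $\eps$
above some floor $M$. A connection lasts a time of order $M$, so the floor
is blurred over a width $\sqrt M$, which contains a proportion
$v=\eps\sqrt M$ of the links. These links have the largest fair shares.
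They can only slow down the connections whose route lies entirely among
them, and there are about $Mv^{L-1}$ such connections on each. If these
are to account for the width of the layer, then $Mv^{L-1}\approx\sqrt M$,
that is $M\approx\eps^{-(2-2/L)}$.

As in the theory of state space collapse~\cite{KW,KKLW}, the proof
separates two time scales. After the preliminaries of
Section~\ref{sec.walks}, Section~\ref{sec.fast} describes the lowest links
over the lifetime of a connection, by comparing them with a fictitious
fluid link. Section~\ref{sec.slow} shows that this description improves
itself over longer times, until it determines the exponent.

\section{A random walk representation of the links}\label{sec.walks}

Let $\Lambda\egaldef\log(1/\eps)$. We work along a sequence of pairs
$(\eps,N)$ such that $\eps\to0$ and $\log N/\Lambda\to\infty$, and
inequalities are meant for $\eps$ small enough. The letter $C$ stands for
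constants depending only on $p$, and $a\lesssim a'$ means
$a\leq\Lambda^Ca'$. Harmless integer parts are omitted.

Write $\av Y\egaldef N^{-1}\sum_iY_i$. The \emph{density} of a set $D$ of
links is $|D|\egaldef\av{\1_D}$. Let $F_t(y)\egaldef|\{i:X_i(t)\leq y\}|$,
and let the median $\mu(t)$ be the least integer at which $F_t\geq1/2$.

A quantity is \emph{negligible}, and is written $\ngl$, if it is
$O(\eps^n)$ for every $n$. For instance, $1/N$ and $e^{-\Lambda^2}$ are
negligible. An event is \emph{typical} if its complement has negligible
probability. ``Polynomial'' means bounded by a power of $1/\eps$. All
estimates are uniform in their parameters, and three facts will be used
freely.
\begin{itemize}
\item Polynomially many typical events may be intersected. Hence random
integer times and levels of polynomial size may be fixed in advance.
\item By stationarity, a property which is typical at time $0$ typically
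holds at all integer times of $[-\eps^{-5},0]$. By Fubini's theorem, it
also holds at all other times of this interval, outside a set of
negligible measure.
\item By the Cauchy--Schwarz inequality, a set of links of negligible
density typically makes a negligible contribution to the average of any
quantity having a polynomial second moment.
\end{itemize}

\begin{lemme}\label{lem.apriori}
For $k=\lceil4L^+/\eps\rceil$, one has $(\EE X_1^k)^{1/k}\leq C\eps^{-2}$.
In particular, typically $1-F_0(C\eps^{-2})=\ngl$.
\end{lemme}

\begin{proof}
Let $X_e=\max_{i\in e}X_i$. From~(\ref{eq.mm}) and the inequality
$u^{k-1}(1-u)\leq1/k$ on $[0,1]$,
\[
 \sum_iX_i^kU_i\leq\sum_e\sum_{i\in e}X_i^{k-1}\Bigl(1-\frac{X_i}{X_e}\Bigr)
 \leq\frac{L^+}k\sum_eX_e^{k-1}\leq\frac\eps4\sum_iX_i^k.
\]
The drift of $\sum_i\sum_{n\leq X_i}n^k$ is therefore at most
\[
 \sum_i\Bigl[\rho(X_i+1)^k-\Bigl(1-\frac\eps4\Bigr)X_i^k\Bigr]
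 \leq\sum_i\Bigl[\Bigl(\frac{4k}\eps+1\Bigr)^k-\frac\eps4X_i^k\Bigr],
\]
as one sees by separating the cases $X_i\geq4k/\eps$ and $X_i<4k/\eps$.
The Foster--Lyapunov moment bound gives the first assertion, and
Markov's inequality gives the second.
\end{proof}

Following a classical device, add to link $i$ fictitious departures with
intensity $U_i$. They do not change the state, and will be called
\emph{pushes}. Let $I_i(s,t)$ be their number in $(s,t]$. By Watanabe's
theorem~\cite{Bre}, real and fictitious departures together form a Poisson
process of rate $1$, independent of the arrivals on $i$. Hence, with
$Z_i(t)\egaldef X_i(t)+\eps t$,
\begin{equation}\label{eq.walk}
 Z_i(t)-Z_i(s)=W_i(s,t)+I_i(s,t),
\end{equation}
where $W_i$ is the centred random walk with jumps $+1$ at rate $\rho$ and
$-1$ at rate $1$.

A link is \emph{regular} if, within $[-\eps^{-5},0]$, it receives at most
$\Lambda^2$ connections in any unit of time and satisfies
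\[
 |W_i(s,t)|\leq\Lambda\sqrt{t-s}+\Lambda^2,\qquad\forall s\leq t.
\]
By Bernstein's inequality, the irregular links typically have negligible
density. Moreover, the average over $i$ of the arrival, departure or push
counts differs from its compensator by a martingale of variance
$O(\eps^{-5}/N)$, which is typically negligible. The same is true if one
counts only the pushes received while $Z_i$ is above a given level.

Let $d\geq\Lambda^2$ and $f$ be polynomial integers, and let
$\tau=\Lambda^4d^2$. Say that link $i$ is \emph{lifted} at time $t$ if
\[
 X_i(t)\geq f\quad\mbox{and}\quad X_i(t)-I_i(t-\tau,t)\leq f-d.
\]
The next lemma says that a steep lower edge of $F_t$ cannot exist without
pushes.

\begin{lemme}\label{lem.lift}
Typically, the lifted links have density at least
$\frac12F_t(f+d)-F_t(f-1)-\ngl$.
\end{lemme}

\begin{proof}
Let $F^*$ be the empirical distribution function of
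\[
 X_i(t)-I_i(t-\tau,t)=X_i(t-\tau)-\eps\tau+W_i(t-\tau,t).
\]
By symmetry, two given walks have $O(\tau/N)$ common jumps on average in
$[t-\tau,t]$. Replace these jumps, in one of the walks, by fresh ones with
the same intensity. By Watanabe's theorem, the two walks become
independent of each other and of the past. Thus $F^*(y)$ differs from its
conditional mean at time $t-\tau$ by a variable of second moment
$O(\tau/N)$.

Within $\Lambda\sqrt\tau$ of the mean, a shift by $2d$ multiplies the
Poisson probabilities of parameter $\rho\tau$ by $e^{O(1/\Lambda)}$. The
remaining mass is negligible. Consequently
\[
 F_t(f+d)\leq F^*(f+d)\leq2F^*(f-d)+\ngl,
\]
and it remains to remove the links with $X_i(t)<f$.
\end{proof}

We shall also need a standard expansion property. Fix a time interval of
polynomial length $T$. Let $\nu_i(E)$ be the number of connections arriving
in it which use link $i$ and another link belonging to the set $E$.

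\begin{lemme}\label{lem.exp}
Typically, for all sets $E$ and all $q\geq C(T|E|+\Lambda^2)$,
\[
 \av{(\nu(E)-q)^+}\leq C\Lambda^2|E|+\ngl.
\]
\end{lemme}

\begin{proof}
For fixed $D$ and $E$, the sum $\sum_{i\in D}\nu_i(E)$ is at most $L^+$
times a Poisson variable of mean $\lambda\leq CNT|D||E|$. This variable
exceeds $2\lambda+x$ with probability at most $e^{-x}$. There are at most
$\exp[N(\Lambda^2u+e^{-\Lambda^2})]$ sets of density $u$. A union bound
gives, for all $D$ and $E$,
\[
 \av{\nu(E)\1_D}\leq CT|D||E|+C\Lambda^2(|D|+|E|)+\ngl.
\]
Take $D=\{i:\nu_i(E)>q\}$.
\end{proof}

\section{A differential system for the lowest links}\label{sec.fast}

Fix a small $\delta>0$, and put
\[
 J\egaldef\eps^{-\delta},\qquad K\egaldef J^{20},\qquad
 \gamma\egaldef\frac L{2L-2},
\]
so that $1/\gamma=2-2/L$. The constants $C$ do not depend on $\delta$. We
denote by $C_0$ a constant depending only on $p$, chosen large with respect
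to all the exponents $C$ below. Then $\delta$ is taken small with respect
to $1/C_0$.

Let $\sigma$ be a deterministic number, with
$\eps^{-1}\leq\sigma\leq C\eps^{-2}$. It is a tentative bound on the width
of the distribution $F=F_t$. Define
\[
 M\egaldef\mu+2\sigma,\qquad
 v\egaldef\Bigl(\frac\sigma M\Bigr)^{1/(L-2)},\qquad
 \Delta\egaldef\sigma v=Mv^{L-1}.
\]
We say that $\mathcal H(\sigma)$ holds if there is an integer $b\geq0$ such
that
\begin{equation}\label{eq.H}
\begin{cases}
 1-F(b+\sigma)=\ngl,\\
 F(b+y)\geq y/(2\sigma),\quad\forall y\in[\Delta,\sigma],\\
 F(b-1)\leq v/4.
\end{cases}
\end{equation}
In that case $b\leq\mu\leq b+\sigma$. Finally, the \emph{floor} $f$ is the
least integer with $F(f)\geq v/K^2$, and $d\egaldef\Delta/J^{18}$.

\begin{prop}\label{prop.key}
Typically, if $\mathcal H(\sigma)$ holds and $\sigma\geq K^{C_0}M^\gamma$,
then
\begin{itemize}
\item[(a)] $|f-b|\leq C\Delta$ and $F(f+d)\geq v/(CJ^9)$;
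\item[(b)] $\av{U\1_{\{X\geq f+2d\}}}\leq K^C/M$;
\item[(c)] $\av U\leq K^Cv^L$.
\end{itemize}
\end{prop}

The gain is in (a): near the floor, the slope of $F$ is at least of order
$J^9/\sigma$, whereas~(\ref{eq.H}) only asks for $1/\sigma$.

The rest of the section proves the proposition at time $0$. The values of
$\mu$, $b$ and $f$ are fixed in advance, so that the processes built below
are adapted. All statements are understood to hold typically, on the event
that these values occur and that the hypotheses of the proposition are
satisfied.

Let
\[
 h\egaldef\Delta/K^8,\qquad T\egaldef\Lambda^2M,\qquad t_0\egaldef-K^9M.
\]
Since $L\geq3$,
\begin{equation}\label{eq.size}
 v\Delta\geq\sigma v^3\geq\sigma v^L=\frac{\Delta^2}M
 =\Bigl(\frac\sigma{M^\gamma}\Bigr)^{1/(1-\gamma)}\geq K^{C_0}.
\end{equation}
Thus $h$ dominates all terms of the form $K^C\sqrt M$ or $K^C/v$. Also,
$\eps M\leq C\sqrt M$ by Lemma~\ref{lem.apriori}. Regular links therefore
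satisfy
\begin{equation}\label{eq.osc}
 |X_i(t)-X_i(s)-I_i(s,t)|\leq h,\qquad t_0\leq s\leq t\leq0.
\end{equation}
In particular $X_i(s)\leq X_i(0)+h$, and the links which exceed $M$ during
$[t_0,0]$ have negligible density.

\medskip
Normalize the fair shares by $\theta_i\egaldef\max(1,Mx_i)$, and let
$B_\theta\egaldef\{i:\theta_i>\theta\}$. For a family $S$ of links, put
$\theta_S=\min_{j\in S}\theta_j$. The symbol $\bE$ denotes the average over
a family $S$ of $\ell-1$ independent uniform links, where $\ell$ has
probability proportional to $\ell p(\ell)$. Up to $O(1/N)$, this is the law
of the other links of a connection arriving on a given link. Note that
\[
 |B|^{L-1}/C\leq\bE\,\1_{\{S\subset B\}}\leq|B|^{L-1}.
\]

A \emph{phantom link} is specified by two deterministic functions of time.
Its \emph{cap} $\kappa$ takes the values $3$ or $K$. Its \emph{level} $a$ is
nonincreasing, with $|\dot a|\leq h/M$ and $b-\Lambda\Delta\leq a\leq M$.
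Its content is the solution of
\begin{equation}\label{eq.phantom}
 M\dot z_S=\rho M-(\theta_0\wedge\theta_S)z_S,\qquad z_S(t_0)=0.
\end{equation}
Here $\theta_0$ is the largest $\theta\in[1,\kappa]$ such that
$\Psi(\theta)\leq M-a$, where
\[
 \Psi(\theta)\egaldef\bE\bigl[z_S(\theta\wedge\theta_S-1)\bigr]
 =\int_1^\theta\bE[z_S;S\subset B_u]\,du.
\]
The right-hand side of~(\ref{eq.phantom}) is Lipschitz in $z$, so the
solution is well defined. The phantom is \emph{saturated} if
$\Psi(\kappa)\geq M-a$, that is, if $\Psi(\theta_0)=M-a$. This mimics the
identity $\sum_{e\ni i}(Mx_e-1)=M-X_i$, valid for a real saturated link.
The phantom does not act on the network.

Next, give each connection a Poisson process of marks $(s,\theta)$, with
intensity $ds\,d\theta/M$. It leaves the real network at its first mark
such that $\theta<Mx_e(s-)$. The \emph{auxiliary network} starts empty at
$t_0$ and has the same arrivals. A connection leaves it at its first mark
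such that $\theta<\hat\theta_e(s-)$, where
\[
 \hat\theta_i\egaldef\theta_0\wedge\theta_i,\qquad
 \hat\theta_e\egaldef\min_{i\in e}\hat\theta_i.
\]
A \emph{ghost} is an auxiliary connection which has left the real network.
Let $k_i$ be the number of ghosts on link $i$.

Some links are now discarded. These are the irregular links, those which
exceed $M$ during $[t_0,0]$ or share a connection with a link that does,
and those which carry a connection having no mark below $1$ during its
first $T/2$ units of time after $t_0$. They have negligible density, and
their contribution to all averages is negligible. On the other links,
after time $t_0+T$, every real connection is auxiliary and has rate
$\theta_e/M$, and every auxiliary connection has age at most $T/2$.

Let $n_i(B)$ be the number of auxiliary connections on $i$ whose other
links all belong to $B$. Its fluid counterpart is
$\bar n_i(B)\egaldef\bE[z_{i,S};S\subset B]$, where
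\[
 M\dot z_{i,S}=\rho M-(\hat\theta_i\wedge\theta_S)z_{i,S},\qquad
 z_{i,S}(t_0)=0.
\]
After time $t_0+T$, one has $M/(2K)\leq z_S\leq z_{i,S}\leq M$. Moreover,
$z_S\geq M/6$ if the cap has always been $3$.

Nothing is known about the time regularity of the fair shares, nor about
their correlations. The following lemma needs neither.

\begin{lemme}\label{lem.mix}
For all $t\in[t_0,0]$ and all sets $D$ and $B$,
\[
 \bigl\langle|n(B)-\bar n(B)|\,\1_D\bigr\rangle
 \leq K^7\Bigl(1+\sqrt{M|D||B|^{L-1}}\Bigr).
\]
In particular, for $t\geq t_0+T$,
\begin{equation}\label{eq.mix}
 \frac M{CK}|D||B|^{L-1}-K^C\leq\av{n(B)\1_D}\leq CM|D||B|^{L-1}+K^C.
\end{equation}
\end{lemme}

\begin{proof}
Let $c_r$ be the number of auxiliary connections on route $r$, and let
$m_r$ be its martingale part, extended by $0$ before $t_0$. Let $\bar c_r$
solve the same linear equation as $c_r$, without the martingale. Pathwise,
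\begin{equation}\label{eq.duhamel}
 c_r(t)-\bar c_r(t)
 =\int_{t_0}^t\exp\Bigl(-\frac1M\int_s^t\hat\theta_r\Bigr)\,dm_r(s).
\end{equation}
Let $w_r\leq L^+$ be the number of links $i\in r\cap D$ such that
$r\setminus\{i\}\subset B$. By splitting $D$ according to the sign of
$n_i(B)-\bar n_i(B)$, it suffices to bound $N^{-1}\sum_rw_r(c_r-\bar c_r)$.

The integrand in~(\ref{eq.duhamel}) anticipates the future. We write it as
a mixture of indicators with few possible forms. Keep the trajectory and
$t$ fixed, and take an independent Poisson process on
$(-\infty,t)\times[0,K]$, with intensity $1/M$. List its points
$(s_1,u_1),(s_2,u_2),\dots$ backwards from $s_0=t$, and put
$A_j=\{i:\hat\theta_i(s_j)>u_j\}$. The exponential in~(\ref{eq.duhamel}) is
the probability that $r\not\subset A_j$ for every $j$ with $s_j>s$.

The first index $n$ such that $u_n<1$ is geometric with mean $K$, and $A_n$
contains all the links. Hence $\sum_rw_r(c_r-\bar c_r)$ is the mean, over
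this Poisson process, of
\begin{equation}\label{eq.mixture}
 \sum_{j=0}^{n-1}\ \sum_{r\not\subset A_1,\dots,\,r\not\subset A_j}
 w_r\bigl[m_r(s_j)-m_r(s_{j+1})\bigr].
\end{equation}

Consider now a deterministic set of routes on which $w_r>0$. Its number of
arrivals in $[t_0,0]$ is Poisson, with mean
$\lambda\leq CNK^9M|D||B|^{L-1}$, and its number of departures is no
larger. Both counting processes are time changes of unit Poisson
processes~\cite{Bre}. By Bernstein's maximal inequality, the sum of the
corresponding $m_r$'s never exceeds $C(\sqrt{\lambda x}+x)$ in modulus,
except with probability $Ce^{-x}$.

There are $2^{(j+2)N}$ choices for $(D,B,A_1,\dots,A_j)$, and $w$ is a sum
of $L^+$ indicators. Taking $x=(j+2)N$, the bound holds typically for all
$j$ and all these choices at once. Then~(\ref{eq.mixture}) is at most
$C(n^{3/2}\sqrt{\lambda N}+n^2N)$ in modulus. Averaging over $n$ concludes
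the proof.
\end{proof}

Real links can now be compared with the phantom. Put
\[
 P_i\egaldef\bE[z_{i,S}-z_S]\geq0,\qquad
 G_i\egaldef MU_i+\sum_{e\ni i}(\theta_e-\theta_0)^+,
\]
the sum being over the real connections.

\begin{lemme}\label{lem.comp}
For $t\geq t_0+2T$, there are errors $\omega_i=C(h+\xi_i)$, with
$\xi_i\geq0$ and $\av\xi\leq hv/K^4$, such that
\begin{gather}
 P_i\leq(X_i-a)^++\omega_i,\label{eq.A}\\
 0\leq\Psi(\theta_0)-\Psi(\theta_i)\leq
 X_i-a+\kappa\bigl[(X_i-a)^++\omega_i\bigr],
 \quad\mbox{if }\theta_i\leq\theta_0.\label{eq.B}
\end{gather}
If the phantom is saturated on $[t-T,t)$, then
\begin{equation}\label{eq.C}
 a-X_i-\omega_i\leq k_i\leq(a-X_i)^++\omega_i.
\end{equation}
If it is saturated at time $t$, then
\begin{equation}\label{eq.D}
 G_i\leq(a-X_i+Kk_i+\omega_i)^+.
\end{equation}
\end{lemme}

\begin{proof}
Let $\psi_i=\bE[z_{i,S}(\hat\theta_i\wedge\theta_S-1)]$, so that
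\begin{equation}\label{eq.psi}
 \Psi(\hat\theta_i)\leq\psi_i\leq\Psi(\hat\theta_i)+(\kappa-1)P_i,\qquad
 M\dot P_i=-P_i+\Psi(\theta_0)-\psi_i.
\end{equation}
The sum of $\hat\theta_e-1$ over the auxiliary connections on $i$ equals
$\psi_i+\eta_i$, where
\[
 \eta_i=\int_1^{\theta_0}\1_{\{i\in B_\theta\}}
 \bigl[n_i(B_\theta)-\bar n_i(B_\theta)\bigr]d\theta.
\]
Define $R=\int_1^{\theta_0}(M|B_\theta|^{L-1})^{1/2}d\theta$. By
Lemma~\ref{lem.mix}, $\av{|\eta|\1_D}\leq K^8(1+R\sqrt{|D|})$ for all $D$.
The choice $D=\{|\eta|>h\}$ gives
\begin{equation}\label{eq.eta}
 \av{(|\eta|-h)^+}\leq K^C(1+R^2/h).
\end{equation}
After time $t_0+T$, the Cauchy--Schwarz inequality shows that
$R^2\leq CK^2\Psi(\theta_0)\lesssim K^2\sigma$. We set
\begin{equation}\label{eq.xi}
 \xi_i(t)=(|\eta_i(t)|-h)^+
 +\int_{t_0+T}^te^{-(t-s)/M}(|\eta_i(s)|-h)^+\frac{ds}M.
\end{equation}
Then $\av\xi\leq K^C\sigma/h\leq hv/K^4$, by~(\ref{eq.size}).

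The sum of $\hat\theta_e-1$ over the \emph{real} connections on $i$ is
$M-X_i-G_i$. Therefore
\begin{equation}\label{eq.star}
 \psi_i+\eta_i-Kk_i\leq M-X_i-G_i\leq\psi_i+\eta_i.
\end{equation}
If $\theta_i\leq\theta_0$, then link $i$ is saturated and $G_i=0$, whence
\begin{equation}\label{eq.cmp}
 \Psi(\theta_0)-\psi_i\leq X_i-a+|\eta_i|.
\end{equation}
If $\theta_i>\theta_0$, then $\Psi(\theta_0)\leq\psi_i$. In both cases,
\[
 M\dot P_i\leq-P_i+(X_i-a)^++|\eta_i|.
\]
Integrating from $t_0+T$, and using~(\ref{eq.osc}) and the monotonicity of
$a$, one obtains~(\ref{eq.A}). Then~(\ref{eq.B}) follows
from~(\ref{eq.psi}) and~(\ref{eq.cmp}). Inequality~(\ref{eq.D}) is trivial
when $\theta_i\leq\theta_0$. Otherwise it follows from~(\ref{eq.star}),
since $\psi_i\geq\Psi(\theta_0)=M-a$.

Finally, let $Y_i$ be the number of auxiliary connections on $i$, minus
$\bE z_{i,S}$. It satisfies
\[
 dY_i=-(Y_i+\eta_i)\,dt/M+dm_i,\qquad m_i=\sum_{r\ni i}m_r.
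\]
After discarding another negligible set of links,
$\sup|m_i|\lesssim\sqrt{K^9M}$, so that $|Y_i|\leq C(h+\xi_i)$. While the
phantom is saturated, $M\bE\dot z_S=a-\eps M-\bE z_S$. After a time $T$,
this gives $|\bE z_S-a|\leq Ch$. Hence
$|X_i+k_i-a-P_i|\leq C(h+\xi_i)$, which implies~(\ref{eq.C}).
\end{proof}

A link is called \emph{exceptional} at time $t$ if $\xi_i(t)>h$. These
links, together with the discarded ones, have density at most $2v/K^4$.

\begin{lemme}\label{lem.sat}\mbox{ }
\begin{itemize}
\item[(a)] For every phantom, $\av\xi\leq K^C$ after time $t_0+3T$.
\item[(b)] The phantom with constant cap $3$ and constant level
$a_0\egaldef\min(M,b+\Lambda\Delta)$ is saturated after time $t_0+2T$.
\end{itemize}
\end{lemme}

\begin{proof}
In this proof, $Q$ stands for factors of the form $K^C$. For the phantom of
(b), they are constants $C$. Fix $t\geq t_0+2T$, and let
$\Phi(\theta)=\Psi(\theta_0)-\Psi(\theta)$, for $1\leq\theta\leq\theta_0$.
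Note that $\Phi\leq M-a\leq Q\sigma$.

Let $y\geq\Delta$. By~(\ref{eq.osc}) and~(\ref{eq.B}), a non-exceptional
link with $X_i(0)\leq b+y$ belongs to $B_\theta$ as soon as
$\Phi(\theta)>Qy$. So, as long as $\Phi(\theta)\geq Q\Delta$, the second
line of~(\ref{eq.H}) gives $|B_\theta|\geq\Phi(\theta)/(Q\sigma)$, and
\[
 -\Phi'(\theta)\geq\frac MQ\Bigl(\frac{\Phi(\theta)}\sigma\Bigr)^{L-1}
 =\frac\Delta Q\Bigl(\frac{\Phi(\theta)}\Delta\Bigr)^{L-1}
 \geq\frac{\Phi(\theta)^2}{Q\Delta}.
\]
Integration from $1$ to $\theta$ yields
\begin{equation}\label{eq.Phi}
 \Phi(\theta)\leq\frac{Q\Delta}{\theta-1},
\end{equation}
a bound which is also true when $\Phi(\theta)<Q\Delta$.

By the Cauchy--Schwarz inequality, the range $1+w\leq\theta\leq1+2w$
contributes at most $(CKw\,\Phi(1+w))^{1/2}\leq K^C\sqrt\Delta$ to $R$. The
range $\theta\leq1+1/M$ contributes at most $1$. Summing over dyadic $w$,
one gets $R^2\leq K^C\Delta$. Point (a) now follows from~(\ref{eq.eta})
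and~(\ref{eq.xi}).

Point (b) is trivial if $a_0=M$. Otherwise $\Lambda\Delta\leq3\sigma$.
Suppose that the phantom is not saturated, so that $\theta_0=3$.
By~(\ref{eq.B}), the non-exceptional links with
$X_i(0)\leq b+\Lambda\Delta/3$ belong to $B_3$. Thus
$|B_3|\geq\Lambda v/7$ and $\Phi(2)\geq\Lambda^{L-1}\Delta/C$. This
contradicts~(\ref{eq.Phi}).
\end{proof}

By~(\ref{eq.C}), the depth of a link below a saturated phantom is
essentially its number of ghosts. We now show that most of these ghosts
have their whole route below the phantom.

\begin{lemme}\label{lem.ghost}
Fix $H\in[h,\Delta]$. Let $t\geq t_0+4T$ be such that the phantom is
saturated on $[t-2T,t)$, and let $A=\{i:X_i(t)<a(t)-H\}$. Then, at time $t$
and for all sets $D$,
\[
 \av{k\1_D}\leq\av{n(A)\1_D}+\Lambda^CK^2H\,(|D|+Kv).
\]
If the phantom is also saturated at time $t$, the unsaturated links outside
$A$ have density at most $Kv$.
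\end{lemme}

\begin{proof}
Consider a time $s\in[t-T,t)$. Call link $j$ \emph{shallow} if
$X_j\geq a-\Lambda^3H$. For such a link, (\ref{eq.C}) and~(\ref{eq.D}) give
\begin{equation}\label{eq.shallow}
 k_j\lesssim H+\xi_j,\qquad G_j\lesssim K(H+\xi_j).
\end{equation}
Let $\theta_*$ be the least $\theta\geq\theta_0$ such that the shallow links
of $B_\theta$ have density at most $Kv$, with $\theta_*=\infty$ if there is
none.

Suppose that $\theta_0\leq\theta<\theta_*$ and $\theta\leq2K$. Every
$j\in B_\theta$ satisfies $G_j\geq(\theta-\theta_0)(n_j(B_\theta)-k_j)$.
Hence $(\theta-\theta_0)n_j(B_\theta)\lesssim KH$ on the non-exceptional
shallow links of $B_\theta$, whose density is at least $Kv/2$. The lower
bound in~(\ref{eq.mix}) then gives
\[
 (\theta-\theta_0)M|B_\theta|^{L-1}\lesssim K^2H.
\]
For $\theta=2K$, the left-hand side would be at least $K^3\Delta$. It
follows that
\begin{equation}\label{eq.thetastar}
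 \theta_*\leq2K,\qquad
 \int_{\theta_0}^{\theta_*}M|B_\theta|^{L-1}d\theta\lesssim K^2H,
\end{equation}
where the bound $|B_\theta|\leq1$ is used for $\theta\leq\theta_0+1/M$.
Unsaturated links belong to $B_{\theta_*}$. So the same argument at $s=t$
proves the last assertion of the lemma.

A ghost is created by a mark $(s,\theta)$ such that $\theta\geq\theta_0$ and
the route lies in $B_\theta$. Call it \emph{slow} if $\theta<\theta_*$, and
\emph{fast} otherwise. By~(\ref{eq.mix}) and~(\ref{eq.thetastar}), slow
ghosts are created on the links of $D$, counted with multiplicity, with
intensity
\[
 \lesssim\frac NM\bigl(K^2H|D|+K^C\bigr).
\]
On a link $j$, fast ghosts and pushes together have intensity at most
$G_j\1_{\{j\in B_{\theta_*}\}}/M$. By~(\ref{eq.shallow}), their total
intensity on shallow links is $\lesssim NK^2Hv/M$.

A counting process with bounded jumps, started at a given time, never
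exceeds $C$ times its compensator plus $N$, except with probability
$e^{-N}$. This follows from the exponential supermartingale, and it allows
a union bound over $D$ and over the integer starting times. So, during the
last $T/2$ units of time,
\begin{itemize}
\item the slow ghosts created on $D$ number $\lesssim N(K^2H|D|+K^C)$;
\item the fast ghosts and the pushes on shallow links number
$\lesssim NK^2Hv$.
\end{itemize}

Now take a ghost present at time $t$ on a link $i\in D$. Either it is
counted in $n_i(A)$, or it is slow, or it is fast and uses a link
$j\notin A$. In the last case, charge it to $j$. If $j$ has been shallow
throughout $[t-T/2,t]$, the ghost is covered by the second count above.
If not, (\ref{eq.osc}) shows that $j$ has received at least $H$ pushes
while shallow, whereas $k_j\leq H+\omega_j$ by~(\ref{eq.C}). The total
charge is thus $\lesssim N(K^2Hv+\av\xi)$, and the lemma follows.
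\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.key}]
Let $a_*$ satisfy $\max(f+d,b-\Lambda\Delta)\leq a_*\leq a_0$. Consider the
phantom which coincides with that of Lemma~\ref{lem.sat}(b) until time
$t_0+4T$. From then on, its cap is $K$, and its level decreases at speed
$h/M$ until it reaches $a_*$. This happens before time $0$. We claim that
it remains saturated up to time $0$, and that
\begin{equation}\label{eq.claim}
 a_*-f\leq CM\,F_0(a_*-1)^{L-1}.
\end{equation}

Choose a set $D$ of non-discarded links with $X_i(0)\leq f$, of density
between $v/(2K^2)$ and $v/K^2$. By~(\ref{eq.osc}), they satisfy
$a-X_i\geq a_*-f-h$ at all times. Take $H=K^2h=\Delta/K^6$ in
Lemma~\ref{lem.ghost}. Its error term is $\lesssim|D|\Delta/K$, which is
much smaller than $|D|d$. In view of~(\ref{eq.C}),
\begin{equation}\label{eq.depth}
 (a_*-f)|D|\leq2\av{n(A)\1_D}
\end{equation}
at any time $t\geq t_0+4T$ such that the phantom is saturated on
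$[t_0+2T,t)$.

Suppose that saturation fails somewhere in $[t_0+4T,0]$, and let $t$ be the
infimum of such times. By right-continuity, $\Psi(K)\leq M-a_*$ and
$\theta_0=K$ at time $t$.

To bound $\Psi(3)$ from below, denote by a prime the quantities attached to
the phantom of Lemma~\ref{lem.sat}(b). Let $V=\bE(z'_S-z_S)^+$ and
$y_S=z_S(\theta_0\wedge\theta_S-1)$. Almost everywhere,
\[
 M\dot V=-V+\bE[y_S-y'_S;\,z'_S>z_S].
\]
If $\theta_0\leq\theta'_0$, the last term is nonpositive. Otherwise
$y_S\geq y'_S$ wherever $z'_S\leq z_S$, so this term is at most
$\bE y_S-\bE y'_S\leq a_0-a_*$. Hence $V\leq a_0-a_*$, and
$\Psi(3)\geq\Psi'(3)-2V\geq M-a_0-2V$. At time $t$, therefore,
\[
 (K-3)\,\bE[z_S;S\subset B_K]\leq\Psi(K)-\Psi(3)\leq3(a_0-a_*)
 \lesssim\Delta.
\]
Since $z_S\geq M/(2K)$, this also gives $|B_K|\lesssim v$.
By~(\ref{eq.B}), all non-exceptional links of $A$ belong to $B_K$. So
$|A|\lesssim v$, and
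\[
 \bE[z_S;S\subset A]\leq\bE[z_S;S\subset B_K]
 +CM|A\setminus B_K|\,|A|^{L-2}\lesssim\Delta/K.
\]
For $i\in D$, (\ref{eq.A}) gives
$\bar n_i(A)\leq\bE[z_S;S\subset A]+\omega_i$. By Lemma~\ref{lem.mix}
and~(\ref{eq.size}), $\av{n(A)\1_D}\lesssim|D|\Delta/K$. This
contradicts~(\ref{eq.depth}), because $a_*-f\geq d=J^2\Delta/K$.

The phantom is thus saturated up to time $0$. At that time,
(\ref{eq.depth}) and~(\ref{eq.mix}) give~(\ref{eq.claim}).

By~(\ref{eq.H}), $f\leq b+\Delta$, so that $f+d\leq a_0$. If $b\geq f+d$,
then~(\ref{eq.claim}) with $a_*=b$ gives $b-f\leq C\Delta$. In all cases
$|f-b|\leq C\Delta$, and one may take $a_*=f+d$. Then
\[
 F_0(f+d)\geq\frac vC\Bigl(\frac d\Delta\Bigr)^{1/(L-1)}\geq\frac v{CJ^9},
\]
which proves (a).

Keep $a_*=f+d$. If $X_i\geq f+2d$, then~(\ref{eq.C}) and~(\ref{eq.D}) give
$MU_i\leq CK\xi_i$, and (b) follows from Lemma~\ref{lem.sat}(a).

For (c), apply Lemma~\ref{lem.ghost} with $H=d$ and $D=A=\{X<f\}$. Since
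$|A|\leq v$, it gives $\av{k\1_A}\leq K^C\Delta v$. On $A$, one has
$G_i\leq2Kk_i+2\omega_i$. Outside $A$, one has $G_i\leq CK(\Delta+\xi_i)$,
and the unsaturated links have density at most $Kv$. Hence
$M\av U\leq K^C\Delta v=K^CMv^L$.
\end{proof}

\section{On the exponent at $\rho=1$}\label{sec.slow}

Proposition~\ref{prop.key} shows that the floor is steep and that few
pushes occur above it. A steep floor produces many pushes, so it catches up
with the other links, and the distribution becomes narrower.

\begin{lemme}\label{lem.improve}
Suppose that, typically, $\mathcal H(\sigma)$ holds and
$\sigma\geq K^{C_0}\max(M^\gamma,\eps^{-1})$. Then $\mathcal H(\sigma/J)$
typically holds.
\end{lemme}

\begin{proof}
We check $\mathcal H(\sigma/J)$ at time $0$, with $f$ in place of $b$.
Quantities without a time argument refer to time $0$. When $\sigma$ is
divided by $J$, the parameters $v$ and $\Delta$ are divided by at most $J$
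and $J^2$ respectively. So the third line of~(\ref{eq.H}) follows from the
definition of $f$.

Call a time \emph{good} if the hypotheses and all the conclusions of
Section~\ref{sec.fast} hold at that time. Typically, all integer times of
$[-\eps^{-5},0]$ are good, and the times which are not good have negligible
measure. We use the moving frame of~(\ref{eq.walk}), in which the floor is
$\tilde f(s)=f(s)+\eps s$.

\medskip\noindent\emph{Choice of a time window.}
Fix $H\in[\Lambda\Delta,\Lambda\sigma]$, and put
\[
 y=H/J^4,\qquad\beta=f+Jy.
\]
Let $s_*$ be the largest integer $s\leq0$ such that $s\leq-y^2$ or
$\tilde f(s)\leq f-H$. At all good times $s\in[s_*,0]$,
\begin{equation}\label{eq.window}
 M(s)\gtrsim M+\eps|s|,\qquad\Delta(s)=o(H),\qquad
 \tilde f(s)\leq f+3\Lambda y.
\end{equation}

Indeed, $\mu(s)-C\sigma\leq f(s)\leq\mu(s)$ at good times. Also, in the
unit of time following a good time, the median gains at most $2\sigma$. The
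definition of $s_*$ thus gives
\[
 M(s)\geq\max\bigl(2\sigma,\ M+\eps|s|-H-C\sigma\bigr).
\]
This proves the first relation. It also gives
$\Delta(s)\leq\min(\sigma,C\Delta(1+H/\sigma))\leq CH/\sqrt\Lambda$, which
is the second. In particular $d(s)\leq y/J^{14}$. Finally, the regular
links with $X_i(0)\leq f+d$ satisfy $Z_i(s)\leq f+3\Lambda y$. Their density
is at least $v/(CJ^9)$, which exceeds $v(s)/K^2$ because $v(s)\lesssim v$.
This is the third relation.

Let $\lambda$ be the average number of pushes received during $[s_*,0]$
while $Z_i\geq\beta$. By Proposition~\ref{prop.key}(b)
and~(\ref{eq.window}),
\begin{equation}\label{eq.leak}
 \lambda\leq K^C\int_{s_*}^0\frac{ds}{M+\eps|s|}+\ngl
 \leq K^C\min\Bigl(\frac{y^2}M,\frac1\eps\Bigr)\leq\frac{y^2}\sigma.
\end{equation}
For the last inequality, note that $\sigma/M\leq v$ and $y\geq\sigma v/J^4$,
and that $\min(v,(\eps\sigma v^2)^{-1})\leq(\eps\sigma)^{-1/3}$.

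A regular link which has been below $\beta$ in the window needs at least
$y$ of these pushes in order to exceed $\beta+Jy$ afterwards. The links
which do so have density at most $\lambda/y\leq H/(J^4\sigma)$.

\medskip\noindent\emph{The second line of~(\ref{eq.H}).}
We claim that the links which are below $\beta$ at some time of the window
have density $\gtrsim H/\sigma$.

If $\tilde f(s_*)\leq f-H$, this follows from $\mathcal H(\sigma)$ at time
$s_*$, since $|f(s_*)-b(s_*)|\leq C\Delta(s_*)=o(H)$.

Otherwise, the window has length $y^2$, and $\tilde f>f-H$ at all its
integer times. Starting from $s_0=0$, put $d_k=d(s_k)$ and
$s_{k+1}=s_k-\Lambda^4d_k^2$, and stop before leaving the window. Then
$\sum_kd_k^2\gtrsim y^2$. Apply Lemma~\ref{lem.lift} at time $s_k$, with the
parameters $f(s_k)$ and $d_k$. By Proposition~\ref{prop.key}(a), the set
$D_k$ of regular lifted links has density at least $J^9d_k/(C\sigma)$.
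Hence
\[
 \sum_kd_k|D_k|\gtrsim\frac{J^9y^2}\sigma=\frac{JH^2}\sigma.
\]
A link of $D_k$ is below $\beta$ at time $s_{k+1}$, then receives at least
$d_k$ pushes, and is above $f-H$ at time $s_k$. Consider the earliest and
the latest of the intervals in which a given link is lifted. Between them,
$Z_i$ rises by at most $H+Jy$. By~(\ref{eq.walk}), it follows that
$\sum_kd_k\1_{\{i\in D_k\}}\leq2H$. Therefore
\begin{equation}\label{eq.union}
 \Bigl|\bigcup_kD_k\Bigr|\gtrsim JH/\sigma,
\end{equation}
and the claim is proved.

In view of~(\ref{eq.leak}), we obtain
\[
 F_0(f+2H/J^3)\gtrsim H/\sigma,\qquad
 \forall H\in[\Lambda\Delta,\Lambda\sigma].
\]
For $H=\Lambda\sigma$, (\ref{eq.union}) is impossible. So
$\tilde f(s_*)\leq f-\Lambda\sigma$, and all links but a negligible set
satisfy $Z_i(s_*)\leq f$. This gives $F_0(f+2\Lambda\sigma/J^3)\geq1/2$.
Together, these bounds imply $F_0(f+u)\geq Ju/(2\sigma)$ for all
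$u\in[\Delta/J^2,\sigma/J]$, as required.

\medskip\noindent\emph{The first line of~(\ref{eq.H}).}
Keep $H=\Lambda\sigma$. Let $\beta_j=\beta+(2j+1)Jy$, and let $E_j$ be the
set of links for which $Z_i$ exceeds $\beta_j$ during the window.
By~(\ref{eq.leak}),
\[
 |E_j|\leq|E_0|\leq K^C/(\eps\sigma)\leq J^{-4}.
\]

Let $s$ be a good time of the window, and put $\ell=\beta_j-\eps s$.
By~(\ref{eq.window}), $\ell\geq f(s)+Jy$. Thus $M(s)-\ell\leq C\sigma$ and
$\ell\geq M(s)/J^3$. As in Section~\ref{sec.fast}, up to a negligible
contribution, the connections present have age at most $\Lambda^2M(s)$ and
rate at least $1/M(s)$.

Let $i$ be an unsaturated link with $Z_i(s)\geq\beta_j+Jy$, and let $\nu_i$
be the number of its connections which use another link of $E_j$.
By~(\ref{eq.mm}), its remaining connections have rate at least $1/\ell$.
Hence
\[
 U_i\leq1-\frac{X_i-\nu_i}\ell-\frac{\nu_i}{M(s)}
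 \leq\frac1\ell\Bigl(\frac{C\sigma\nu_i}{M(s)}-Jy\Bigr)
 \leq\frac{CJ^3}{M(s)}\Bigl(\nu_i-\frac{M(s)}{J^3}\Bigr)^+.
\]
Lemma~\ref{lem.exp} applies, with $T=\Lambda^2M(s)$ and $q=M(s)/J^3$.
Integrating in $s$ with the help of~(\ref{eq.window}), the average number
of pushes received above $\beta_j+Jy$ is $\lesssim J^3|E_j|/\eps+\ngl$.

Apart from a negligible set, each link of $E_{j+1}$ needs at least $y$ such
pushes. Since $\eps y\geq K^{C_0}/J^4$,
\[
 |E_{j+1}|\leq|E_j|/J+\ngl.
\]
For $j=\lceil\Lambda\rceil$, the density $|E_j|$ is negligible and
$\beta_j\leq f+\sigma/J$. The proof is complete.
\end{proof}

\begin{theo}\label{theo.main}
Let the route length distribution $p$ have finite support, with smallest
element $L\geq3$. For every $\zeta>0$, there exists $n=n(p,\zeta)$ with the
following property. If $0<1-\rho\leq1/n$ and $N\geq(1-\rho)^{-n}$, then the
stationary network under max-min fairness satisfies
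\begin{equation}\label{eq.main}
 (1-\rho)^{-(2-\frac2L)+\zeta}\leq\EE X_1\leq(1-\rho)^{-(2-\frac2L)-\zeta}.
\end{equation}
Moreover, with probability at least $1-\zeta$, the variable $X_1$ lies
between the same bounds, and $|X_1-X_2|\leq(1-\rho)^{-1-\zeta}$.
\end{theo}

\begin{proof}
If no $n$ were suitable, the counterexamples would form a sequence as in
Section~\ref{sec.walks}. It is therefore enough to argue along such a
sequence. Let $m=\av X$. One always has $\mu\leq2m$, and typically
$m\leq\mu+\sigma+1$ under $\mathcal H(\sigma)$. Below, $C_1$, $C_2$ and
$C_3$ depend only on $p$ and $C_0$.

By Lemma~\ref{lem.apriori}, $\mathcal H(\sigma)$ is typical, with $b=0$,
when $\sigma$ is a large multiple of $\eps^{-2}$. Suppose that typically
$\mu\leq\bar M$, for a deterministic
$\bar M\in[\eps^{-1/\gamma},C\eps^{-2}]$. Since
$M^\gamma\leq\bar M^\gamma+(2\sigma)^\gamma$ and $\delta$ is small, the
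size condition of Lemma~\ref{lem.improve} holds whenever
$\sigma\geq K^{C_0+1}\bar M^\gamma/J$. After a bounded number of
applications of this lemma, $\mathcal H(\sigma)$ is typical for some
$\sigma$ with
\begin{equation}\label{eq.sigma}
 K^{C_0+1}\bar M^\gamma/J\leq\sigma\leq K^{C_0+1}\bar M^\gamma.
\end{equation}

\medskip\noindent\emph{Upper bound.}
Take this value of $\sigma$. If $m\geq3\bar M/K$, then $M\geq\bar M/K$. As
$(1-\gamma)L/(L-2)=\gamma$, Proposition~\ref{prop.key}(c) gives
\[
 \av U\leq K^C\Bigl(\frac{K\sigma}{\bar M}\Bigr)^{L/(L-2)}
 \leq K^{C_1}\bar M^{-\gamma}.
\]
This is at most $\eps/2$ if $\bar M\geq K^{C_2}\eps^{-1/\gamma}$, with $C_2$
large enough. Now $m$ has drift $\av U-\eps$ and a negligible martingale
part. So it decreases at speed at least $\eps/2$ while it is above
$3\bar M/K$. At time $-\eps^{-4}$, it is at most $C\eps^{-2}$. Hence,
typically, $m(0)\leq3\bar M/K+1$, and $\bar M$ may be replaced by
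$7\bar M/K$.

Start from $\bar M=C\eps^{-2}$. After a bounded number of steps,
$\bar M\leq K^{C_2}\eps^{-1/\gamma}$. Since $\delta$ is arbitrary, two
conclusions follow, for every small $\delta>0$:
\begin{itemize}
\item typically, $m\leq J\eps^{-1/\gamma}$;
\item by~(\ref{eq.sigma}), $\mathcal H(\sigma)$ is typical for some
$\sigma\in[1/\eps,J/\eps]$.
\end{itemize}

\medskip\noindent\emph{Lower bound.}
Take this last value of $\sigma$, and put $m_0=K^{-C_3}\eps^{-1/\gamma}$,
with $C_3=2C_0+1$. Suppose that $m(t)\leq m_0$ at an integer time $t$. Then
$M(t)\leq4m_0$, so that $\sigma\geq K^{C_0}M(t)^\gamma$ and
Proposition~\ref{prop.key}(a) applies. Let $\tau=\Lambda^4d(t)^2$. By
Lemma~\ref{lem.lift},
\[
 \av{I(t-\tau,t)}\geq\frac{d(t)v(t)}{CJ^9}\gtrsim\frac{J^9\tau}\sigma
 \geq J^8\eps\tau.
\]
By~(\ref{eq.walk}), $m(t-\tau)\leq m(t)-\eps\tau$, and the argument can be
repeated at time $t-\tau$. Starting from $t=0$, it would make $m$ negative
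within $[-\eps^{-5},0]$. Hence, typically, $m(0)>m_0$.

\medskip
We have shown that, typically,
\[
 K^{-C_3}\eps^{-1/\gamma}\leq m\leq J\eps^{-1/\gamma}.
\]
Since $\EE X_1=\EE m$ and $\EE m^2\leq C\eps^{-4}$, a small enough $\delta$
gives~(\ref{eq.main}). Finally, $\sigma=o(m)$ and $v\to0$.
By~(\ref{eq.H}), a proportion $1-o(1)$ of the links lie in $[b,b+\sigma]$,
where $m/2\leq b\leq2m$. The last assertion follows by symmetry.
\end{proof}

\section{Remarks and complements}

The bounds~(\ref{eq.main}) are uniform in $N\geq(1-\rho)^{-n}$. They
therefore hold for the lower and upper limits of $\EE X_1$ as
$N\to\infty$, which is the regime of~\cite{FL,FFLMR}. The existence of the
limit, like chaos propagation, is neither used nor proved.

Max-min fairness and balanced fairness were compared on small networks
in~\cite{BMPV}. In the networks considered here, Theorem~\ref{theo.main}
and the bound of~\cite{BP} show that the ratio of their mean transfer times
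is at least $(1-\rho)^{-(1-2/L)+o(1)}$. Thus a polynomial loss occurs even
though max-min fairness, unlike the min policy, leaves no bandwidth that a
connection could use. The route length also matters more than the
logarithmic factor observed in~\cite{FFLMR} for the min policy would
suggest: the exponent is $4/3$ for $L=3$ and $3/2$ for $L=4$, and it tends
to $2$ as $L\to\infty$.

The assumption $L\geq3$ is essential to the proof. It is needed to define
$v$, and it makes the differential inequality of Lemma~\ref{lem.sat}
superlinear. The star-shaped network is therefore not covered. The
argument also relies on exponential volumes and on the uniform choice of
the routes, and it does not identify the factor $(1-\rho)^{o(1)}$.

\end{document}
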